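# Hidden symmetries in causal models: Which groups can remove the fine-tuning from explanations of Bell-inequality violations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wood and Spekkens showed that a classical causal model can violate a Bell inequality without signalling only if its parameters are fine-tuned. In physics, however, a special parameter value is not usually counted as fine-tuned when a symmetry enforces it. We ask which symmetry groups can enforce no-signalling, and for which bipartite correlations. Say that a group *protects* a correlation if some classical causal model with freely chosen settings reproduces it with symmetric parameters and is nonsignalling for all symmetric parameters. We prove that a finite group of order $N>1$ protects a nonsignalling correlation exactly when the normalization and no-signalling equations have a solution over $\mathbb Z[1/N]$ that vanishes wherever the correlation does. The symmetry can always be taken to act on hidden variables alone. Thus a hidden $\mathbb Z_2$ protects every nonsignalling correlation without zero probabilities. We also show that a hidden $U(1)$ protects all nonsignalling correlations, whereas no finite group protects all quantum ones. For each pure state we determine exactly which finite groups suffice. The answer is governed by the primes dividing the degeneracies of its Schmidt coefficients.

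## I. Introduction

There are two ways for a pair of large effects to cancel. Their sizes may happen to agree, or a symmetry may force them to agree. Physicists regard the first as a coincidence in need of explanation and the second as an explanation. This distinction underlies 't Hooft's criterion of naturalness [1].

Classical causal explanations of a Bell experiment rely on a cancellation. They posit a causal connection between the setting on one wing and the outcome on the other, and yet these two variables are found to be independent. Wood and Spekkens [2] proved that this is unavoidable. In any classical causal model that violates a Bell inequality, some variation of the parameters destroys the observed independences. Their theorem has since been extended to contextuality [3] and to arbitrarily many parties [4].

These theorems allow every variation of the parameters, including those that break a symmetry. Almada *et al.* [5] pointed out that this matters (see also [6]). They analysed a retrocausal model of the singlet in which a reflection exchanges the two outcomes on each wing. Both marginals are then equal to $1/2$, and no signal can be sent. As they note, this symmetry is generally absent for partially entangled states, which their model does not cover. These are just the states that Wood and Spekkens adopt in order to avoid accidental independences.

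A causal model, however, can have symmetries that leave every observed variable untouched. This suggests a question that does not seem to have been posed: *given a group, which correlations have a classical causal explanation in which that group enforces no-signalling?* We answer it for every finite group and every bipartite Bell scenario with freely chosen settings.

Our first conclusion is that the fine-tuning can always be traded for a symmetry. The correlation need not have any symmetry of its own. If none of its probabilities is exactly zero, one global flip of hidden bits is enough. In general, the answer depends only on the zeros of the correlation and on the primes that divide the order of the group. A hidden $U(1)$ always suffices.

Our second conclusion is that quantum theory constrains the group. Every nontrivial finite group works for a pair of qubits, and for any pure state with distinct Schmidt coefficients. For a maximally entangled state of Schmidt rank $d\ge3$, a finite group works for all measurements exactly when its order is divisible by every prime factor of $d$. So no finite symmetry can account for no-signalling throughout quantum theory.

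The closest precedents for these arithmetic conditions concern Popescu–Rohrlich (PR) boxes. Dupuis *et al.* [7] used a denominator argument to show that finitely many PR boxes cannot simulate a certain post-quantum three-outcome box. The easy direction of our criterion is an argument of the same kind. Our construction shows that, for symmetries, denominators are the *only* obstruction. Ramanathan [8] gave a game that quantum players win with certainty but that cannot be won with one box whose marginals lie in $\{0,\frac12,1\}$. As a by-product of our results, there is a game won with two qutrits that cannot be won with any finite number of PR boxes.

## II. Causal models with a symmetry

A **causal structure** is a finite directed acyclic graph whose nodes are variables. Each variable has a finite set of values, except in the $U(1)$ model of Corollary 3. A choice of **parameters** $\theta$ gives each variable $V$ a distribution $\theta_V(x|y)$ conditional on the values $y$ of its parents. The joint distribution is the product of these.

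Four variables are observed: the settings $S,T$ and the outcomes $A,B$. The others are hidden, and they may have parents. We take the settings to be freely chosen, meaning that $S$ and $T$ have no parents. The graph is otherwise arbitrary, so it may describe superluminal or retrocausal influences. Superdeterminism is discussed in Sec. IV B.

A **correlation** is a conditional distribution $P(a,b|s,t)$ with finitely many settings and outcomes. The parameters $\theta$ *reproduce* $P$ if they give every setting positive probability and induce this conditional distribution. The independences to be explained are

$$
(S\perp\!\!\!\perp T),\qquad (A\perp\!\!\!\perp T\,|\,S),\qquad (B\perp\!\!\!\perp S\,|\,T). \tag{1}
$$

A *relabelling* $\gamma$ of a causal structure is an automorphism $V\mapsto\gamma V$ of the graph, together with a bijection from the values of each $V$ to the values of $\gamma V$. An **action** of a group $\Gamma$ is a homomorphism from $\Gamma$ to the group of relabellings. The parameters are **symmetric** if

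$$
\theta_{\gamma V}(\gamma x|\gamma y)=\theta_V(x|y)\qquad\text{for all }\gamma\in\Gamma\text{ and all }V,x,y. \tag{2}
$$

This condition applies to parentless variables too, so the symmetry is unbroken. The action is **hidden** if it fixes every node of the graph and every value of $S,T,A,B$.

> **Protection:** A group $\Gamma$ protects a correlation $P$ if there is a causal structure with an action of $\Gamma$ such that some symmetric parameters reproduce $P$, and *all* symmetric parameters satisfy Eq. (1).

When Eq. (1) generates all the observed independences, this is the no-fine-tuning condition of Ref. [2], with the variations confined to those that respect the symmetry. The trivial group protects only Bell-local correlations [2, 3].

## III. Example of a symmetry that forbids signalling

Let $S,T,A,B$ be bits, and introduce hidden bits $X,Z,C,Y$. The variables $X$ and $Z$ have no parents, and

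$$
\mathrm{Pa}(C)=\{S,T\},\quad \mathrm{Pa}(Y)=\{X,C\},\quad \mathrm{Pa}(A)=\{S,X,Z\},\quad \mathrm{Pa}(B)=\{T,Y,Z\}.
$$

Let $\mathbb Z_2$ act by flipping $X$, $Y$ and $Z$ simultaneously.

For symmetric parameters, $X$ and $Z$ are uniform, and $C$ depends arbitrarily on the settings. The bit $Y$ is obtained by flipping $X$ with a probability that depends arbitrarily on $C$. Finally, $A$ depends arbitrarily on $(S,X\oplus Z)$, and $B$ on $(T,Y\oplus Z)$.

For every such choice, $Y$ is uniform and independent of $(S,T,Z)$. The path $S\to C\to Y\to B$ therefore carries no signal, and Eq. (1) holds. Nonetheless, the symmetric choice

$$
C=ST,\qquad Y=X\oplus C,\qquad A=X\oplus Z,\qquad B=Y\oplus Z
$$

gives $A\oplus B=ST$, which is the PR box.

Masking an influence with a uniform bit is one of the examples of fine-tuning in Ref. [2]. Here the symmetry enforces both the uniformity of the bit and the balance of the mechanism that uses it. The variable $Z$ is an internal reference frame, a standard device [9]. It allows an invariant outcome to depend on a bit that is not invariant. In particular, the outcomes can be biased.

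The hidden intermediaries are essential. Suppose that the action is hidden and that no hidden variable has parents. A directed path from $S$ to $B$, or from $T$ to $A$, then contains only observed variables. Parameters that ignore the hidden variables and send a bit along this path are symmetric. Protection therefore excludes such paths, and without them the correlation is Bell-local. Discarding intermediaries, which is harmless in the proof of Ref. [2], is not harmless once there is a symmetry.

## IV. Proof of the criterion for protection by a finite group

Let $\Gamma$ be a finite group of order $N>1$. Write $R=\mathbb Z[1/N]$ for the ring of fractions $k/N^j$ with $k$ an integer and $j\ge0$. It is dense in $\mathbb R$. We consider three conditions on a nonsignalling correlation $P$.

> PROTECT: $\Gamma$ protects $P$.

> HIDDEN: $\Gamma$ protects $P$ by means of a hidden action.

> DENOM: There is an array $Q(a,b|s,t)$ with entries in $R$, possibly negative, that satisfies the normalization and no-signalling equations and vanishes wherever $P$ vanishes.

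The last condition asks whether a finite system of linear equations is solvable over $R$. Similar systems occur in the cohomological approach to contextuality [10].

**Theorem 1.** PROTECT $\Leftrightarrow$ HIDDEN $\Leftrightarrow$ DENOM.

**Proof.** Clearly HIDDEN implies PROTECT.

Suppose that PROTECT holds, and let $\theta$ be symmetric parameters that reproduce $P$. Call a variable $V$ together with values $y$ of its parents a *row*. The group permutes the rows. To specify symmetric parameters is to specify, for one row in each orbit, a distribution on the values of $V$ that is invariant under the stabilizer of that row. Such a distribution gives a weight $w_O$ to each orbit $O$ of the stabilizer, and its entries are $w_O/|O|$. Each $|O|$ divides $N$.

Replace the positive weights in each chosen row by positive elements of $R$ that sum to one. This gives symmetric parameters $\theta'$ with entries in $R$ and with the same zeros as $\theta$. Because the settings have no parents, the resulting correlation is

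$$
Q(a,b|s,t)=\sum_{\text{hidden values}}\ \prod_{V\ne S,T}\theta'_V .
$$

It has entries in $R$ and the same zeros as $P$. It is nonsignalling by the definition of protection. Hence DENOM holds.

We now assume DENOM and prove HIDDEN in five steps.

*Step 1: $P$ is a mixture of nonsignalling correlations with entries in $R$.* Let $\mathcal A$ be the affine space of real normalized nonsignalling arrays that vanish wherever $P$ does. Its direction space is the kernel of an integer matrix, and so has a basis of integer vectors. By DENOM, $\mathcal A$ contains a point with entries in $R$. Such points are therefore dense in $\mathcal A$.

All points of $\mathcal A$ near $P$ are nonnegative. Take a small simplex in $\mathcal A$ with $P$ in its relative interior, and move its vertices slightly so that they have entries in $R$. We obtain a finite convex decomposition

$$
P=\sum_\lambda w_\lambda Q_\lambda \tag{3}
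$$

into nonsignalling correlations with entries in $R$.

*Step 2: Each $Q_\lambda$ is described by even permutations.* This representation is essentially that of Forster and Wolf [11, Lemma 5]. Choose $n\ge2$ so that every $N^{n-1}Q_\lambda$ has integer entries, and let $\Omega=\Gamma^n$. Since $Q_\lambda$ is nonsignalling, its marginals $Q_\lambda(a|s)$ and $Q_\lambda(b|t)$ are well defined. Choose maps $a_{\lambda s}$ and $b_{\lambda t}$ from $\Omega$ to the two outcome sets, with fibres of sizes $N^nQ_\lambda(a|s)$ and $N^nQ_\lambda(b|t)$.

Given $\lambda,s,t$, cut the fibres of both maps into pieces of sizes $N^nQ_\lambda(a,b|s,t)$, and match corresponding pieces. This defines a permutation $\pi_{\lambda st}$ of $\Omega$ such that, for uniformly random $\omega$,

$$
\Pr\big[a_{\lambda s}(\omega)=a,\ b_{\lambda t}(\pi_{\lambda st}\,\omega)=b\big]=Q_\lambda(a,b|s,t). \tag{4}
$$

Every nonempty fibre has at least $N\ge2$ elements. Composing with a transposition inside a fibre of $b_{\lambda t}$ preserves Eq. (4), so we may take $\pi_{\lambda st}$ to be even.

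*Step 3: Even permutations can be performed one coordinate at a time.* A *move on coordinate $i$* is a permutation of $\Omega$ that fixes the other coordinates $\omega_{-i}$ and sends

$$
\omega_i\mapsto\omega_i\,c(\omega_{-i})
$$

for some function $c:\Gamma^{n-1}\to\Gamma$. We claim that every even permutation is a product of moves.

Fix $\omega\in\Omega$, coordinates $i\neq j$, and an element $\gamma\ne1$. Let $\sigma$ be the move that multiplies coordinate $i$ by $\gamma$ at the points that agree with $\omega$ outside coordinate $i$, and that fixes all other points. Define $\tau$ in the same way for coordinate $j$. The supports of $\sigma$ and $\tau$ meet only at $\omega$, so their commutator is a 3-cycle on $\{\omega,\sigma\omega,\tau\omega\}$.

Any two points that differ in just one coordinate lie in such a triple. These triples therefore form a connected hypergraph on $\Omega$. It is a standard fact that 3-cycles whose supports form a connected hypergraph generate the alternating group, which proves the claim.

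By inserting identity moves, we can write all the $\pi_{\lambda st}$ as products of the same number $L$ of moves, with the $k$th move acting on the coordinate $i_k\equiv k \pmod n$. Let $c_{k\lambda st}$ be the function that defines the $k$th move.

*Step 4: A structure that cannot signal.* Take parentless variables $S,T,\Lambda,Z,X_1,\dots,X_n$, where $\Lambda$ ranges over the indices in Eq. (3). Put $\mathbf X^0=(X_1,\dots,X_n)$. For $k=1,\dots,L$, add two variables:

- $C_k$, whose parents are $S,T,\Lambda,Z$ and all entries of $\mathbf X^{k-1}$ except the $i_k$th;
- $Y_k$, whose parents are $C_k$ and the $i_k$th entry of $\mathbf X^{k-1}$.

Let $\mathbf X^k$ be the list $\mathbf X^{k-1}$ with its $i_k$th entry replaced by $Y_k$. Finally, set

$$
\mathrm{Pa}(A)=\{S,\Lambda,Z,\mathbf X^0\},\qquad \mathrm{Pa}(B)=\{T,\Lambda,Z,\mathbf X^L\}.
$$

The variables $Z,X_i,Y_k,C_k$ take values in $\Gamma$. The group acts by left multiplication on $Z$, the $X_i$ and the $Y_k$. It acts trivially on everything else, including the $C_k$. This action is hidden.

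Write $W=(S,T,\Lambda,Z)$. We show by induction that, for all symmetric parameters, $\mathbf X^k$ is uniform on $\Gamma^n$ and independent of $W$. This holds for $k=0$ because an invariant distribution on $\Gamma$ is uniform.

For the inductive step, let $X$ be the $i_k$th entry of $\mathbf X^{k-1}$ and let $\mathbf X'$ be the other entries. By hypothesis, $X$ is uniform and independent of $(W,\mathbf X')$. The parents of $C_k$ are $(W,\mathbf X')$, and $X$ is not a descendant of $C_k$. So $X$ is independent of $(W,\mathbf X',C_k)$, and

$$
\Pr[Y_k=y\mid W,\mathbf X',C_k=c]=\frac1N\sum_{x\in\Gamma}\theta_{Y_k}(y|x,c).
$$

By Eq. (2), the right-hand side is unchanged when $y$ is replaced by $\gamma y$. It therefore equals $1/N$, which completes the induction.

It follows that the probability of $B=b$ given $s,t$ is

$$
N^{-n}\sum_{\lambda,z,\mathbf x}\theta_\Lambda(\lambda)\,\theta_Z(z)\,\theta_B(b|t,\lambda,z,\mathbf x),
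$$

which does not depend on $s$. The other two independences in Eq. (1) hold because the settings have no parents and $T$ is not an ancestor of $A$.

*Step 5: Symmetric parameters that reproduce $P$.* Let $\Lambda$ have distribution $w$, and let the other parentless variables be uniform. Let $\omega^k\in\Omega$ be obtained by multiplying each entry of $\mathbf X^k$ on the left by $Z^{-1}$. These quantities are invariant under the action. Set

$$
C_k=c_{k\Lambda ST}\big(\omega^{k-1}_{-i_k}\big),\qquad Y_k=\mathbf X^{k-1}_{i_k}\,C_k,\qquad A=a_{\Lambda S}(\omega^0),\qquad B=b_{\Lambda T}(\omega^L).
$$

Each rule uses only the parents of its variable and satisfies Eq. (2). Moreover, $\omega^0$ is uniform and independent of $(S,T,\Lambda)$, and $\omega^L=\pi_{\Lambda ST}\,\omega^0$. By Eqs. (3) and (4), these parameters reproduce $P$. ∎

### A. Two consequences

**Corollary 2.** *A nonsignalling correlation with no zero entries is protected by a hidden action of every nontrivial finite group, and in particular of $\mathbb Z_2$.*

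**Proof.** Any deterministic local correlation serves as $Q$ in DENOM. ∎

For the group $U(1)=\mathbb R/\mathbb Z$, we allow hidden variables that take values in the circle. The parameters are then Markov kernels, and Eq. (2) says that they commute with the action.

**Corollary 3.** *Fix the numbers of settings and outcomes. There is a single causal structure with a hidden action of $U(1)$ whose symmetric parameters yield exactly the nonsignalling correlations. The same holds for a finite cyclic group that depends on these numbers.*

**Proof.** The nonsignalling polytope has finitely many vertices $Q_\lambda$, all rational. Let $N\ge2$ be a common denominator, and apply Steps 2–5 with $\Gamma=\mathbb Z_N$. Varying the distribution of $\Lambda$ gives the whole polytope. This proves the second statement.

For the first, keep the same graph, with the $C_k$ still in $\mathbb Z_N$. Let $Z,X_i,Y_k$ take values in $\mathbb R/\mathbb Z$, on which the group acts by translation. Step 4 carries over. Indeed, a kernel that commutes with translations maps the uniform distribution to a translation-invariant distribution, which must be uniform. In Step 5, use

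$$
\omega^k_i=\big\lfloor N(\mathbf X^k_i-Z)\big\rfloor \bmod N,\qquad Y_k=\mathbf X^{k-1}_{i_k}+C_k/N.
$$

The $\omega^k$ are invariant, $\omega^0$ is uniform, and they undergo the same moves as before. ∎

### B. Superluminal causation, retrocausation and superdeterminism

The construction fits all three kinds of explanation examined in Ref. [2]. It is superluminal if the $C_k$ and $Y_k$ are located on the wing of $B$. It is retrocausal if all hidden variables are located in the common past of the two measurements.

For a superdeterministic version, rename $S,T$ as hidden variables $S',T'$. Add observed settings $S$ and $T$ whose only parents are $S'$ and $T'$ respectively. For all symmetric parameters we have $(S'\perp\!\!\!\perp T'B)$ and $(T'\perp\!\!\!\perp S'A)$. These imply $(S\perp\!\!\!\perp TB)$ and $(T\perp\!\!\!\perp SA)$, and hence Eq. (1). Choosing $S=S'$ and $T=T'$ reproduces $P$.

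Our positive results therefore hold for all three kinds. Our proof that DENOM is necessary uses freely chosen settings, and we do not claim that direction for superdeterministic structures.

## V. Applying the criterion to quantum correlations

Let $\psi$ be a pure state of two finite-dimensional systems, and let $m_1,\dots,m_r$ be the multiplicities of its distinct nonzero Schmidt coefficients. Define

$$
g(\psi)=\begin{cases}\gcd(m_1,\dots,m_r)&\text{if every } m_j\ge3,\\ 1&\text{otherwise.}\end{cases}
$$

**Theorem 4.** *A nontrivial finite group $\Gamma$ protects every correlation obtained from $\psi$ by local measurements if and only if every prime factor of $g(\psi)$ divides $|\Gamma|$.*

The measurements may be arbitrary POVMs. For the "only if" direction we need a modular form of Gleason's theorem. A *frame function* is a function on the rays of a Hilbert space that has the same sum over every orthonormal basis.

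**Lemma 5.** *For $m\ge3$, every frame function on $\mathbb C^m$ with values in a finite abelian group is constant.*

The proof is in Appendix A. Related results are known. A $\mathbb Z_n$-valued frame function on $\mathbb R^{2n}$ sums to zero over each basis (see [12], and [13, Theorem 11], where this is applied to nonlocal games). Voráček and Navara [14] treated $\mathbb Z_2$-valued functions on $\mathbb R^3$. To obtain an exact answer for every state, we need all primes in all dimensions from three upwards.

**Proof of Theorem 4.** Restrict both systems to the supports of their reduced states, and identify them using the Schmidt bases. The reduced state $\rho$ is then invertible, with eigenspaces $H_j$ of dimensions $m_j$. Every correlation obtained from $\psi$ has the form

$$
P(a,b|s,t)=\operatorname{tr}\big(\sqrt\rho\,E_{a|s}\sqrt\rho\,F_{b|t}\big),
$$

where the $E_{a|s}$ are the effects on the left wing and the $F_{b|t}$ are the transposes of the effects on the right wing. We discard outcomes whose effect is zero. As before, $N=|\Gamma|$ and $R=\mathbb Z[1/N]$.

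*Sufficiency.* Suppose that every prime factor of $g(\psi)$ divides $N$. We first construct an $R$-valued function $\mu$ on the projectors that commute with $\rho$, additive on orthogonal projectors and with $\mu(\mathbb 1)=1$.

- If every $m_j\ge3$, then their greatest common divisor is invertible in $R$. Choose $c_j\in R$ with $\sum_jc_jm_j=1$, and put $\mu(E)=\sum_jc_j\operatorname{rank}(E|_{H_j})$.
- If some $m_j\le2$, put $\mu(E)=\nu(E|_{H_j})$, where $\nu(0)=0$ and $\nu(\mathbb 1)=1$. When $m_j=2$, let $\nu$ be $1$ on one member of each orthogonal pair of rank-one projectors and $0$ on the other. This is the familiar noncontextual assignment for a qubit.

Next we define marginals. For a setting $s$ and a set $I$ of its outcomes, write $E_I=\sum_{a\in I}E_{a|s}$. Call $I$ *sharp* if $E_I$ is a projector that commutes with $\rho$. If $I$ is sharp, then $E_IE_{a|s}=E_{a|s}$ for $a\in I$, because $0\le E_{a|s}\le E_I$. Likewise $E_IE_{a|s}=0$ for $a\notin I$. Thus $E_IE_{I'}=E_{I\cap I'}$, and the sharp sets form a Boolean algebra.

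In each atom $I$ of this algebra, give one outcome the weight $\mu(E_I)$ and the others the weight zero. The resulting weights $\alpha(a|s)\in R$ satisfy

$$
\sum_{a\in I}\alpha(a|s)=\mu(E_I)\qquad\text{for every sharp } I. \tag{5}
$$

In particular they sum to one. Define $F_J$ and $\beta(b|t)$ in the same way on the right wing.

Now fix $s,t$, and consider the bipartite graph that joins $a$ to $b$ when $P(a,b|s,t)>0$. Let $I\cup J$ be a connected component, and write $E=E_I$ and $F=F_J$. No edge leaves the component, so

$$
\operatorname{tr}\big(\sqrt\rho\,E\sqrt\rho\,(\mathbb 1-F)\big)=0=\operatorname{tr}\big(\sqrt\rho\,(\mathbb 1-E)\sqrt\rho\,F\big).
$$

The first trace is the squared Hilbert–Schmidt norm of $E^{1/2}\sqrt\rho\,(\mathbb 1-F)^{1/2}$, and similarly for the second. Hence

$$
E\sqrt\rho=E\sqrt\rho\,F=\sqrt\rho\,F. \tag{6}
$$

Taking adjoints gives $\sqrt\rho\,E=F\sqrt\rho$, so $E\rho=\sqrt\rho\,F\sqrt\rho=\rho E$. Thus $E$ commutes with $\sqrt\rho$, and Eq. (6) gives $E=F=E^2$. Both $I$ and $J$ are sharp, and Eq. (5) yields

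$$
\sum_{a\in I}\alpha(a|s)=\sum_{b\in J}\beta(b|t). \tag{7}
$$

Take a spanning tree of the component. Repeatedly remove a leaf, assigning its current weight to its edge and subtracting that weight from its neighbour. By Eq. (7), the last vertex is left with weight zero. Do this in every component, and assign zero to all other pairs $(a,b)$.

The result is an $R$-valued array $Q(a,b|s,t)$ that vanishes wherever $P$ does and has marginals $\alpha(a|s)$ and $\beta(b|t)$. So DENOM holds, and Theorem 1 applies.

*Necessity.* Suppose that a prime $p$ divides $g(\psi)$ but not $N$. Then every $m_j$ is at least three and is divisible by $p$.

No $\mathbb Z_p$-valued function on the eigenrays of $\rho$ sums to $1$ over every orthonormal eigenbasis. Indeed, such a function would restrict to a frame function on each $H_j$. By Lemma 5 it would take a constant value $f_j$ there, and its sum over an eigenbasis would be $\sum_jm_jf_j=0$.

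The space of all $\mathbb Z_p$-valued functions on the eigenrays is compact in the product topology, and each basis imposes a closed condition. There is therefore a *finite* family $\mathcal B$ of orthonormal eigenbases such that no $\mathbb Z_p$-valued function sums to $1$ over every member of $\mathcal B$.

We turn $\mathcal B$ into a Bell experiment in the manner of Stairs [15]. Both settings range over $\mathcal B$, and the outcomes are the rays of the chosen basis, with $E_{a|s}=|a\rangle\langle a|$ and $F_{b|t}=|b\rangle\langle b|$. Then

$$
P(a,b|s,t)=\langle a|\rho|a\rangle\,|\langle a|b\rangle|^2. \tag{8}
$$

Suppose that $Q$ satisfies DENOM for this correlation, with marginals $\alpha$ and $\beta$. If a ray $v$ belongs to both $s$ and $t$, then $P$ vanishes whenever exactly one of the outcomes is $v$. Hence

$$
\alpha(v|s)=Q(v,v|s,t)=\beta(v|t).
$$

Holding $t$ fixed, we see that $\alpha(v|s)$ is the same for every $s$ that contains $v$. This defines an $R$-valued function on the rays occurring in $\mathcal B$ that sums to $1$ over each member of $\mathcal B$. Since $p\nmid N$, reduction modulo $p$ is a ring homomorphism $R\to\mathbb Z_p$. Applying it contradicts the choice of $\mathcal B$. By Theorem 1, $\Gamma$ does not protect $P$. ∎

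**Corollary 6.** *A nontrivial finite group $\Gamma$ protects all quantum correlations of local dimension at most $d$, including those of mixed states, if and only if $|\Gamma|$ is divisible by every prime that divides some integer $m$ with $3\le m\le d$. In particular, no finite group protects all quantum correlations.*

Explicitly, there is no condition for $d=2$. For $d=3$, the order must be divisible by three. For $d\ge4$, it must be divisible by every prime up to $d$.

**Proof.** For necessity, apply Theorem 4 to the maximally entangled state of each rank $m$. For sufficiency, note that the hypothesis of Theorem 4 holds for every pure state of local dimension at most $d$. Given a mixed state, choose a pure state that occurs in a decomposition of it. The correlation of that pure state vanishes wherever the correlation of the mixed state does. An array that satisfies DENOM for the former therefore satisfies it for the latter. ∎

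**Corollary 7.** *There is a two-player game that is won with certainty using a maximally entangled pair of qutrits, but not using shared randomness and any finite number of PR boxes.*

**Proof.** Take the correlation $P$ of Eq. (8) for this state and $p=3$. Choose the settings uniformly, and let the players win when $P(a,b|s,t)>0$. With all classical randomness fixed, a wiring of finitely many PR boxes produces a nonsignalling correlation with entries in $\mathbb Z[1/2]$, as in Ref. [7]. A perfect strategy would therefore give DENOM for $P$ with $N=2$, which we have excluded. ∎

## VI. Conclusions

We have reached two conclusions. First, the fine-tuning needed to explain a bipartite Bell-inequality violation classically can always be enforced by a symmetry of the hidden variables. Second, with freely chosen settings, a finite symmetry can do this exactly when an arithmetic condition holds. Quantum theory violates that condition for every finite group, while $U(1)$ always suffices.

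Protection by a hidden symmetry is also stable to first order against symmetry breaking. Any difference $P(b|s,t)-P(b|s',t)$ is a $\Gamma$-invariant polynomial in the parameters. At a symmetric point, its derivative in any direction equals its derivative in the group average of that direction, and the latter is zero by protection. This is the principle of symmetric criticality [16]. In a fixed finite model, breaking the symmetry by $\varepsilon$ thus produces signals of size $O(\varepsilon^2)$.

Our models are not proposals for a physical theory. They still contain superluminal, retrocausal or superdeterministic connections, and they postulate an unbroken symmetry of both the mechanisms and the sources. They show that the theorem of Ref. [2] cannot be strengthened to exclude cancellations enforced by symmetry. An argument against such cancellations must say which symmetries are admissible. Corollary 6 supplies one such argument, against any theory with free settings, finite variables and a fixed finite symmetry group.

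Two questions remain open. One is whether superdeterminism allows a finite group to evade DENOM. The other is what happens with three or more parties. Our construction keeps one party's hidden variables uniform, whereas a multipartite model must preserve nontrivial correlations among every subset of the parties at once. We do not know whether some multipartite quantum correlation is beyond the protection of every symmetry.

## Appendix A: Frame functions with finitely many values

We prove Lemma 5. Let $f$ be a frame function with values in an abelian group of order $M$, and write $f(v)$ for its value on the ray of a nonzero vector $v$. The restriction of $f$ to a subspace is again a frame function, as one sees by fixing a basis of the orthogonal complement. Any two rays lie in a three-dimensional subspace, so we may assume that $m=3$. Let $\kappa$ be the sum of $f$ over a basis.

*Step 1: Independence of a phase.* Let $e_1,e_2,e_3$ be an orthonormal basis, with indices read modulo three. Let $x,y>0$ satisfy $x^2+y^2=1$ and $|x^2-y^2|\le\frac12$. We claim that

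$$
f(xe_1+e^{i\phi}ye_2)+f(xe_1-e^{i\phi}ye_2)\quad\text{is independent of }\phi. \tag{A1}
$$

The assumptions give $xy\ge\sqrt3/4$, so

$$
(x-y)^2=1-2xy\le1-\tfrac{\sqrt3}{2}<\tfrac3{16}\le x^2y^2 .
$$

Also $xy\le x+y$. Thus $x,xy,y$ are the sides of a triangle, and there are complex numbers $\zeta_1,\zeta_2,\zeta_3$ with these moduli and with sum zero. Multiplying them by a common phase, we can arrange that $\zeta_1\zeta_2\zeta_3=x^2y^2$. Put $\xi=\zeta_1$ and $\eta=\bar\zeta_3$. Then $\bar\xi\eta=\zeta_2$, and so

$$
\xi+\bar\xi\eta+\bar\eta=0 .
$$

This equation says that the three vectors $e_j+\xi e_{j+1}+\eta e_{j+2}$ are mutually orthogonal.

Apply the unitary $e_j\mapsto e^{i\vartheta_j}e_j$. We obtain three orthogonal rays $e_j+u_j$, where $u_j$ is a unit vector proportional to $\xi e_{j+1}+e^{i\phi_j}\eta e_{j+2}$ and $\phi_j=\vartheta_{j+2}-\vartheta_{j+1}$. The $\phi_j$ can be any real numbers with sum zero. Let $u_j'$ be $u_j$ with the sign of its $e_{j+2}$ component reversed.

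Now apply to this triple the identity and each of the three reflections $e_k\mapsto-e_k$. This produces four orthogonal triples, whose $j$th members are the four rays $e_j\pm u_j$ and $e_j\pm u_j'$. For any unit vector $u\perp e_j$,

$$
f(e_j+u)+f(e_j-u)=f(e_j)+f(u),
$$

since both sides are sums over orthogonal bases of the same plane. Summing $f$ over the four triples therefore gives

$$
4\kappa=2\kappa+\sum_j\big[f(u_j)+f(u_j')\big].
$$

Define

$$
h_j(\phi)=f(\xi e_{j+1}+e^{i\phi}\eta e_{j+2})+f(\xi e_{j+1}-e^{i\phi}\eta e_{j+2}).
$$

We have shown that $h_1(\phi_1)+h_2(\phi_2)+h_3(\phi_3)=2\kappa$ whenever $\phi_1+\phi_2+\phi_3=0$. Comparing the triples $(-\delta,-\phi,\phi+\delta)$ and $(0,-\phi,\phi)$ gives

$$
h_3(\phi+\delta)-h_3(\phi)=h_1(0)-h_1(-\delta).
$$

The right-hand side does not depend on $\phi$. Adding $M$ such increments gives $h_3(\phi+M\delta)=h_3(\phi)$. Since $\delta$ is arbitrary, $h_3$ is constant. As $|\xi|=x$ and $|\eta|=y$, this proves Eq. (A1).

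*Step 2: Constancy on each Bloch sphere.* Fix a two-dimensional subspace, and identify its rays with unit vectors $\mathbf n\in\mathbb R^3$. For an orthonormal basis $e_1,e_2$ of this subspace, the pairs of rays in Eq. (A1) are pairs $\mathbf n,\mathbf n'$ whose sum is $2(x^2-y^2)$ times the Bloch vector of $e_1$. When this sum is nonzero, every pair with that sum arises for some $\phi$.

The basis is arbitrary, so $f(\mathbf n)+f(\mathbf n')$ depends only on $\mathbf n+\mathbf n'$ whenever $0<|\mathbf n+\mathbf n'|\le1$. In addition, $f(\mathbf n')+f(-\mathbf n')$ is constant, because antipodal points are orthogonal rays. Replacing $\mathbf n'$ by $-\mathbf n'$, we obtain an odd function $D$ on the closed unit ball such that

$$
f(\mathbf n)-f(\mathbf n')=D(\mathbf n-\mathbf n')\qquad\text{whenever }|\mathbf n-\mathbf n'|\le1. \tag{A2}
$$

Let $\mathbf u,\mathbf v$ be nonzero vectors with $|\mathbf u+\mathbf v|\le1$. If they are orthogonal, the triangle with vertices $0,\mathbf u,\mathbf u+\mathbf v$ has sides of length at most $1$ and circumradius at most $\frac12$. A translate of it has its vertices on the unit sphere, so Eq. (A2) gives

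$$
D(\mathbf u+\mathbf v)=D(\mathbf u)+D(\mathbf v).
$$

If instead $\mathbf u$ and $\mathbf v$ point in the same direction, we use a standard device for orthogonally additive functions [17]. Choose $\mathbf w\perp\mathbf u$ with $|\mathbf w|^2=\mathbf u\cdot\mathbf v$. Then $\mathbf u+\mathbf w$ and $\mathbf v-\mathbf w$ are orthogonal, and each has length at most $1$. Three applications of the orthogonal case give

$$
D(\mathbf u+\mathbf v)=D(\mathbf u)+D(\mathbf w)+D(\mathbf v)+D(-\mathbf w)=D(\mathbf u)+D(\mathbf v).
$$

Consequently $D(\mathbf u)=M\,D(\mathbf u/M)=0$ throughout the ball. By Eq. (A2), $f$ is locally constant on the sphere, and hence constant on it. Any two rays lie in a common two-dimensional subspace, so $f$ is constant. ∎
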